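# The Price of Unknown Job Sizes for Scheduling Redundancy in Large Master-Worker Clusters with Pareto Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redundant tasks protect a distributed job from stragglers, and the usual advice is to reserve them for small jobs. This advice requires job sizes, which schedulers often do not have. We determine the worst-case value of that information in the Master-Worker model of Aktaş and Soljanin. Tasks are MDS coded, cancellation is free, and straggling factors are independent Pareto variables with any tail index above one. Jobs have a bounded number of tasks, and their sizes are bounded away from zero and have a finite moment of some order above one.

We first bound the cost and latency of every adaptive policy that knows the sizes. We then give a policy that ignores sizes and cancels redundant tasks as the job ages. In a large cluster with twice the capacity, its average slowdown is asymptotically no worse than that of any size-aware scheduler, for every such workload and every load. No size-blind policy achieves this with a factor below two. In the light-load limit, we also find the optimal size-blind performance for each workload, and the exact worst-case factor when sizes are predicted within a given ratio. In contrast, the size-aware Redundant-small policy can need an unbounded multiple of the capacity.

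## I. Introduction

A job that is split into parallel tasks has to wait for its stragglers [2]. Launching extra tasks shortens this wait but uses resources that other jobs need. A scheduler must therefore decide which jobs receive redundancy.

The established answer is to favor small jobs [3]. Aktaş and Soljanin [1] reached this answer for Master-Worker clusters by using reinforcement learning to minimize the average job slowdown. They distilled it into Redundant-small, which expands a job at a fixed rate if its demand is below a threshold, and compared it with a policy that relaunches stragglers on a timer. Both policies need the size of each job, and the effect of unknown or mispredicted sizes is left open in [1, Sec. VI]. That work also gives no lower bound against which its policies can be measured.

The cost and latency of particular replication, coding and relaunch schemes are computed in [5], [6]. The closest optimality result is due to Zubeldia [7], who minimizes mean delay in large coded systems. For exponential slowdowns, he proves a lower bound for policies that cannot cancel a running task before the job ends, and attains it without using sizes. For size-dependent slowdowns, he shows that small tasks should receive more redundancy. Anselmi and Walton [8] optimize timeouts for single-task jobs of unknown size. Raaijmakers and Borst [9] study stability with known and unknown job types. To our knowledge, none of these works bounds the loss in average slowdown that comes from not knowing sizes.

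We measure this loss by the extra capacity needed to make up for it, following the resource augmentation approach of [11], [12]. In the model of [1], with Pareto straggling factors of tail index $\alpha>1$, we prove the following.

1. *Twice the capacity suffices.* A size-blind policy, which we call Redundant-young, matches the average slowdown of any size-aware policy with at most twice its average cost (Theorem 2). The competitor may launch, pause and cancel coded tasks adaptively. The guarantee carries over to large first-in first-out clusters (Theorem 5).
2. *Two is the best constant.* We find the light-load optimum over all adaptive size-blind policies (Theorem 3). It follows that at load $\rho$, the worst-case factor is at least $2-\rho$ (Corollary 1).
3. *Redundant-small can be improved by an unbounded factor in capacity,* even after both of its parameters are optimized (Corollary 1).
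4. *Rough predictions remove most of the loss.* We find the exact worst-case light-load factor when sizes are known within a ratio $\Delta$ (Theorem 4). It is about $1.03$ for $\Delta=2$.

Several ideas are borrowed. Using age in place of size is the principle of foreground-background scheduling [13]. Square-root allocations go back to Kleinrock [14]. Our worst-case distributions handle a monotonicity constraint by ironing, as in Myerson [15].

## II. System Model

**System architecture and job arrivals:** The cluster has $N$ nodes with $C$ slots each, and a running task occupies one slot. Jobs arrive as a Poisson process of rate $\lambda$. Each job has $K$ tasks and a *size* $B$, which is the minimum service time of each task. We assume throughout that $K$ and $B$ are independent, $1\le K\le k_{\max}$, $B\ge b_{\min}>0$, and $\mathbb E[B^r]<\infty$ for some $r>1$. The Zipf and Pareto workload of [1] is a special case.

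**Runtime variability:** As in [1], [4], a task of a job of size $b$ needs $bS$ units of service. Each launched task draws its own independent $S$, with $\Pr\{S>a\}=a^{-\alpha}$ for $a\ge1$. We assume $\alpha>1$ and write $s=1/\alpha$. The *age* of a task is the service it has received.

**Scheduling:** Tasks are MDS coded, so a job with $k$ tasks ends when any $k$ launched tasks complete. A *policy* may launch, pause, resume and cancel tasks instantly, with finitely many launches in finite time. It may randomize, and it observes completions but not the straggling factors of unfinished tasks. Replication and relaunch also need at least $k$ completions, so our lower bounds cover them.

Every policy knows $k$, $\alpha$ and the workload distribution. It is *size-aware* if it also knows $b$, and *size-blind* otherwise. Redundant-small launches $\lceil r_0k\rceil$ tasks if $kb\le d$ and $k$ tasks otherwise, for parameters $r_0\ge1$ and $d\in[0,\infty]$.

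**The price of a class of policies:** Let $T_j$ be the time from a job's arrival to its $j$th task completion, with $T_0=0$. The job's latency is $T=T_k$ and its slowdown is $T/B$. Its cost $Q$ is the total service given to its tasks.

A cluster in steady state satisfies $\lambda\mathbb E[Q]\le NC$, so $c=NC/\lambda$ is a budget for the average cost. For a class $\mathcal P$ of policies, define

$$\sigma_{\mathcal P}(c)=\inf\{\mathbb E[T/B]:\ \text{policies in }\mathcal P\text{ with }\mathbb E[Q]\le c\}.$$

We write aw, bl and sm for the size-aware, size-blind and Redundant-small classes.

Seen from one job, the other jobs are independent randomness, and queueing only delays its tasks. Hence $\sigma_{\rm aw}(c)$ bounds from below the steady-state average slowdown of every scheduler, and $\sigma_{\rm bl}(c)$ does so for every size-blind scheduler. Sec. VII shows that our policies incur vanishing queueing delay in large clusters.

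The *price* of a class is the capacity factor it needs to match the size-aware optimum:

$$\Pi_{\mathcal P}(c)=\inf\{\varphi:\ \sigma_{\mathcal P}(\varphi c)\le\sigma_{\rm aw}(c)\}.$$

The *load* is $\rho=c_0/c$, where $c_0$ is the infimum of $\mathbb E[Q]$ over size-aware policies. *Light load* means $c\to\infty$ with the workload fixed.

**Notation and tools for analysis:** Let $S_{n:j}$ be the $j$th smallest of $n$ independent copies of $S$. For $j\le k$ and $m\ge0$, the standard formula for Pareto order statistics is

$$g_j(m):=\mathbb E[S_{k+m:j}]=\prod_{i=0}^{j-1}\Big(1+\frac{s}{k+m-i-s}\Big).$$

It gives

$$1+\frac{js}{k+m}\le g_j(m)\le1+\frac{js}{m+1-s}.\tag{1}$$

For the upper bound, the $i$th denominator is at least $m+1-s+(j-1-i)s$, and the resulting product telescopes.

A running task of age $a\ge b$ completes at rate $\alpha/a$. If all tasks start at time zero and are never paused, the number running at time $t\ge b$ is therefore $st$ times the completion intensity. In that case

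$$\mathbb E[\text{cost after time }b]=s\sum_{j=1}^k\mathbb E[T_j].\tag{2}$$

We also use Bennett's inequality. If $X$ is compound Poisson with jumps in $[0,J]$ and variance at most $v$, then

$$\Pr\{X-\mathbb EX\ge y\}\le\min\Big\{\big(ev/(Jy)\big)^{y/J},\ e^{-y^2/(2v+Jy)}\Big\}.\tag{3}$$

## III. Scheduling with Known Job Sizes

We first bound what any policy can do for one job. Take $b=1$ and a policy with finite expected cost and latency.

**Latency:** Discard the tasks that never reach age one, since they only add cost. Let $R(t)$ be the sum of $1/\text{age}$ over the running tasks of age at least one. Completions have intensity $\alpha R(t)$, so

$$\mathbb E\int_{T_{j-1}}^{T_j}R\,dt=s,\qquad \mathbb E\int_0^TR^2\,dt=s\sum_{j=1}^k\mathbb E[R(T_j-)].\tag{4}$$

Since $R$ vanishes before time one, the Cauchy–Schwarz inequality gives

$$(ks)^2\le(\mathbb E[T]-1)\;s\sum_{j=1}^k\mathbb E[R(T_j-)].\tag{5}$$

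**Cost:** Let $L_i\ge1$ be the final age of task $i$. Then $Q\ge\sum_iL_i$. Also $\sum_i\ln L_i=\int_0^TR\,dt$, which has mean $ks$.

Fix $j$. Let $a_i$ and $a_i'$ be the ages of task $i$ at $T_{j-1}$ and $T_j$, replaced by one when smaller than one. The $j-1$ tasks that have completed by $T_{j-1}$ satisfy $L_i-\ln L_i\ge1$ and $a_i'=a_i$. Every other task satisfies

$$L_i-\ln L_i\ge a_i'-\ln a_i'\ge\frac1{a_i'}+\ln\frac{a_i'}{a_i},$$

because $a-1/a\ge2\ln a$ for $a\ge1$.

Over these other tasks, the terms $1/a_i'$ sum to at least $R(T_j-)$, and the logarithms sum to $\int_{T_{j-1}}^{T_j}R\,dt$. Summing over all tasks and using (4), we get

$$\mathbb E[Q]-ks\ge(j-1)+\mathbb E[R(T_j-)]+s.\tag{6}$$

**Theorem 1.** *For a job with $k$ tasks and size one, every policy with finite expected cost and latency satisfies*

$$\mathbb E[Q]\ge\frac{ks}{\mathbb E[T]-1}+\frac{k-1}2+(k+1)s\qquad\text{and}\qquad\mathbb E[Q]\ge ke^s.$$

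*Proof.* For the first bound, average (6) over $j$ and apply (5). For the second, sum the tangent inequality $L_i\ge e^s(1-s+\ln L_i)$ over the tasks. There are at least $k$ of them, so $\mathbb E[Q]\ge e^s((1-s)k+ks)$. ∎

The second bound is a convenient relaxation of the optimal restart cost of Luby, Sinclair and Zuckerman [10]. The additive terms in the first bound are what will give the factor two at every load.

## IV. Scheduling Young Jobs with Redundancy

A rough calculation suggests the policy. With $n\gg k$ tasks, a job has slowdown about $1+ks/n$ and cost about $nb$. If a unit of cost is charged $\theta$, the best $n$ is about $x(b)$, where

$$x(t)=\sqrt{ks/(\theta t)}.$$

A size-blind scheduler can keep $x(t)$ tasks running at time $t$. It then has the right number at time $b$, when completions begin. It has paid $\int_0^bx(t)\,dt=2bx(b)$, twice what a size-aware scheduler pays.

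This calculation ignores rounding, cancellations made after time $b$, and the possibility that the competitor relaunches. All three matter when few tasks are running, and the following definition accounts for them.

**The Redundant-young policy:** Fix $\theta>0$. For each job, draw $U$ uniformly from $(0,1)$ and set

$$z(t)=\max\{k,\ x(t)-\tfrac12\},\qquad m(t)=\lfloor z(t)+s+U\rfloor.$$

1. Launch the $k$ original tasks and $m(b_{\min})$ parity tasks.
2. Until the first completion, cancel parity tasks so that $m(t)$ remain at each time $t\ge b_{\min}$.
3. After the first completion, cancel nothing until the job ends.

**Latency and cost of job execution:** Fix a job of size $b\ge b_{\min}$, write $x=x(b)$ and $z=z(b)$, and measure time and cost in units of $b$.

Condition on $U$. Suppose a cancellation is due at time $\tau>1$ and reduces the number of parity tasks from $m$ to $m-1$. If nothing has completed by then, the service requirements of the running tasks are independent copies of $\tau S$. Adding the cancellations one at a time, in chronological order, gives

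$$\mathbb E[T_j\mid U]=g_j(m(1))+\sum_\tau\tau\Pr\{T_1>\tau\mid U\}\,\big(g_j(m-1)-g_j(m)\big),\tag{7}$$

where

$$\tau\Pr\{T_1>\tau\mid U\}=\exp\Big(-\alpha\int_1^\tau(k+m(t)-s)\frac{dt}t\Big).$$

Change variables to $\zeta=z(t)$, so that $dt/t=-2\,d\zeta/(\zeta+\frac12)$. Split $[1,\tau]$ at the cancellations. On the piece with $m$ parity tasks, $\zeta$ covers an interval with left endpoint $m-s-U$ and some length $f\le1$. The average of $\zeta+\frac12$ over this interval is at most $m+1-s\le k+m-s$. By Jensen's inequality, the piece contributes at least $2f$ to the integral. Therefore

$$\tau\Pr\{T_1>\tau\mid U\}\le e^{-2\alpha(z-z(\tau))}.$$

Let $\xi$ be an independent exponential variable with mean $s/2$, and let $Z=\max\{z-\xi,k\}$. The last bound equals $\Pr\{\xi>z-z(\tau)\}$. The differences in (7) are nonnegative, so

$$\mathbb E[T_j]\le\mathbb E\big[g_j(\lfloor Z+s+U\rfloor)\big].$$

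Given $Z$, the variable $\lfloor Z+s+U\rfloor+1-s$ equals $Z+q$ with probability $q$ and $Z+q+1$ otherwise, for some $q\in(0,1]$. Its reciprocal has mean

$$\frac{Z+2q}{(Z+q)(Z+q+1)}\le\frac1{Z+4/5}.$$

This inequality is equivalent to $Z/5+q^2-3q/5\ge0$, which holds since $Z\ge1$. By (1),

$$\mathbb E[T_j]\le1+js\ell,\qquad\text{where }\ \ell=\mathbb E\Big[\frac1{Z+4/5}\Big].\tag{8}$$

The expected cost before time one is at most $\int_0^1(k+s+z(t))\,dt$. Evaluating this integral and adding (2) gives

$$\mathbb E[Q]\le\bar Q:=k+s+z+\frac{x^2}{z+1/2}+ks+\frac{s^2k(k+1)}2\,\ell.\tag{9}$$

Finally, we estimate $\ell$. Put $p=z+4/5$ and $y=z-Z$. Then

$$\frac1{p-y}=\frac1p+\frac y{p^2}+\frac{y^2}{p^2(p-y)}.$$

Here $0\le y\le\xi$, $p-y\ge k+4/5$ and $\mathbb E[\xi^2]=s^2/2\le s/2$. Hence

$$\ell\le\frac1p+\frac{\kappa_ks}{p^2},\qquad \kappa_k=\frac12+\frac1{2(k+4/5)}.\tag{10}$$

We have $\kappa_1=7/9$ and $\kappa_k<3/4$ for $k\ge2$. Since $k\le p-4/5$, it also follows that

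$$k\ell\le\Big(1-\frac4{5p}\Big)\Big(1+\frac7{9p}\Big)\le1.$$

**Theorem 2.** *Let $\alpha>1$, $\theta>0$, $k\ge1$ and $b\ge b_{\min}$. Let $T,Q$ be the latency and cost of such a job under Redundant-young, and $T^*,Q^*$ those under any size-aware policy. In the original time units,*

$$\frac{\mathbb E[T]}b+\frac\theta2\,\mathbb E[Q]\le\frac{\mathbb E[T^*]}b+\theta\,\mathbb E[Q^*].\tag{11}$$

*Consequently, $\sigma_{\rm bl}(2c)\le\sigma_{\rm aw}(c)$ for every workload of Sec. II and every budget $c$.*

*Proof.* We may assume that the right side of (11) is finite. Work again in units of $b$, and put $\ell^*=(\mathbb E[T^*]-1)/(ks)$. Since $x^2=ks/(\theta b)$, by (8) and (9) it suffices to show

$$x^2\ell+\bar Q/2\le x^2\ell^*+\mathbb E[Q^*].\tag{12}$$

Suppose first that $x\ge k+\frac12$, so that $z=x-\frac12$ and $p=x+\frac3{10}$. By Theorem 1 and $x^2\ell^*+1/\ell^*\ge2x$, the right side of (12) is at least $2x+\frac{k-1}2+(k+1)s$. After substituting $\bar Q$, it remains to prove

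$$x^2\ell+\frac{s^2k(k+1)}4\,\ell\le x-\frac14+\frac{(k+1)s}2.$$

Since $x\ge\frac32$, we have $x^2/p\le x-\frac14$. By (10) and $s<1$, it is enough that

$$\kappa_k\frac{x^2}{p^2}+\frac{k(k+1)}4\,\ell\le\frac{k+1}2.$$

For $k\ge2$, the left side is at most $\frac34+\frac{k+1}4\le\frac{k+1}2$. For $k=1$, we have $p\ge\frac95$, and the left side is at most

$$\frac79\Big(1-\frac3{10p}\Big)^2+\frac1{2p}+\frac7{18p^2}\le\frac79+\frac1{30p}+\frac1{2p^2}<1.$$

Now suppose $0\le x\le k+\frac12$. Here $z=k$ and $\ell$ is constant. For a fixed comparison policy, both sides of (12) are affine in $x^2$. We have proved (12) at $x=k+\frac12$. At $x=0$, the bound $k\ell\le1$ and Theorem 1 give

$$\bar Q/2\le k(1+s+s^2/2)<ke^s\le\mathbb E[Q^*].\tag{13}$$

This proves (12), and hence (11).

For the last assertion, take a size-aware policy with average cost at most $c$. When $\theta\ge\theta_0:=s/b_{\min}$, we have $z(t)=k$ for all $t\ge b_{\min}$. The cost bound (9) then holds with $x=0$, so (13) shows that the average cost of Redundant-young is below $2c$.

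This average cost tends to infinity as $\theta\downarrow0$. It is continuous in $\theta$ by dominated convergence, because $U$ and the straggling factors have no atoms. Choose $\theta$ so that it equals $2c$, and average (11) over the workload. The result is $\mathbb E[T/B]\le\mathbb E[T^*/B]$. ∎

The policy thus needs only $\alpha$, $b_{\min}$ and one parameter, which is tuned to use the available capacity.

## V. The Limits of Size-Blind Scheduling

We next show that no size-blind policy can improve on the factor two, even with full knowledge of the size distribution.

**The relevant trade-off:** In light load, a task that starts noticeably late is of no use. A size-blind policy is then described by a nonincreasing profile $\nu(t)$, proportional to the number of useful tasks it keeps at time $t$. This leads to

$$\Psi(B)=\inf_\nu\ \mathbb E\Big[\frac1{\nu(B)}\Big]\;\mathbb E\Big[\int_0^B\nu(t)\,dt\Big],$$

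where the infimum is over positive nonincreasing functions on $(0,\infty)$.

**Theorem 3.** *For every workload of Sec. II, the limits $A_{\mathcal P}=\lim_{c\to\infty}\alpha c\,(\sigma_{\mathcal P}(c)-1)$ exist and are*

$$A_{\rm aw}=(\mathbb E\sqrt K)^2(\mathbb E\sqrt B)^2,\qquad A_{\rm bl}=(\mathbb E\sqrt K)^2\,\Psi(B),\qquad A_{\rm sm}=\mathbb E[K]\,\mathbb E[B].$$

*Hence $\Pi_{\mathcal P}(c)\to A_{\mathcal P}/A_{\rm aw}$ for these classes.*

*Proof.* *Size-aware policies.* By Theorem 1, the expected cost of a job times its expected excess slowdown is at least $ksb$. The Cauchy–Schwarz inequality gives $c(\sigma_{\rm aw}(c)-1)\ge s(\mathbb E\sqrt{KB})^2$. By (1) and (2), launching $2k+\lceil a\sqrt{k/b}\,\rceil$ tasks attains this bound asymptotically as $a\to\infty$.

*Size-blind policies, lower bound.* Fix $\delta\in(0,b_{\min})$. For each $k$, consider the run of the policy in which no task ever completes. For $t>\delta$, let $n(t)$ count the uncancelled tasks whose age at time $t$ is at least $t-\delta$. This random function is nonincreasing and does not depend on the size or the straggling factors.

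A job of size $b$ follows this run until time $b$, so $Q\ge\int_\delta^bn(t)\,dt$. Only the tasks counted by $n(b)$ can complete by time $b+\delta$. With $S_{n:k}=\infty$ for $n<k$, it follows that

$$\mathbb E[T/b-1]\ge\mathbb E\min\{S_{n(b):k}-1,\ \delta/b\}.$$

As $n\to\infty$, $n(S_{n:k}-1)$ converges in distribution to a Gamma variable with mean $ks$. So for each $\eta>0$ there is $n_0$, depending on $b$, $k$ and $\delta$, such that for all $n\ge0$,

$$\mathbb E\min\{S_{n:k}-1,\ \delta/b\}\ge\frac{(1-\eta)ks}{n+n_0}.$$

Jensen's inequality now gives

$$\mathbb E[T/b-1]\ge\frac{(1-\eta)ks}{\mathbb E[n(b)]+n_0}.\tag{14}$$

Take any sequence of size-blind policies with budgets $c\to\infty$. The functions $\nu_k^c(t)=\mathbb E[n(\max\{t,b_{\min}\})]/c$ are nonincreasing, and the cost bound gives

$$\mathbb E\int_0^B\nu_K^c(t)\,dt\le(1-\delta/b_{\min})^{-1}.$$

In particular, they are uniformly bounded for each $k$ in the support of $K$. By Helly's selection theorem, any subsequence has a further subsequence along which they converge pointwise to nonincreasing functions $\nu_k$. By Fatou's lemma, these limits satisfy the same cost bound. Along this subsequence, (14) and Fatou's lemma give

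$$\liminf\ \alpha c\,(\mathbb E[T/B]-1)\ge\mathbb E[K/\nu_K(B)].$$

If the right side is infinite, we are done. Otherwise, the definition of $\Psi$ for each $k$ and the Cauchy–Schwarz inequality over $K$ give

$$\mathbb E\Big[\frac K{\nu_K(B)}\Big]\;\mathbb E\int_0^B\nu_K(t)\,dt\ge(\mathbb E\sqrt K)^2\,\Psi(B).$$

Letting $\delta\downarrow0$ proves the lower bound.

*Size-blind policies, upper bound.* Take a profile $\nu$ with both expectations finite. We may assume it is constant on $(0,b_{\min}]$. Launch all tasks at time zero, and keep

$$\big\lceil a\sqrt k\,\big(\nu(t/(1+\delta))+\delta\big)\big\rceil$$

of them at time $t$ until the first completion. Then stop cancelling. By (2), the expected cost is at most $a\sqrt k\,\big((1+\delta)\int_0^b\nu+\delta b\big)+O(b)$ as $a\to\infty$.

The probability that nothing completes by time $(1+\delta)b$ is at most $(1+\delta)^{-a\delta}$, and on that event the conditional mean slowdown is bounded. Otherwise, a fixed set of at least $a\sqrt k(\nu(b)+\delta)$ tasks escapes cancellation. By (1), uniformly in $b$,

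$$\mathbb E[T/b-1]\le(1+o(1))\frac{s\sqrt k}{a\,\nu(b)}+o(1/a).$$

Average both bounds, choose $a$ to meet the budget, and let $c\to\infty$ and then $\delta\downarrow0$.

*Redundant-small.* A job without redundancy has mean slowdown at least $\mathbb E[S]>1$. An average excess slowdown of $O(1/c)$ therefore forces $\Pr\{KB>d\}\to0$. The budget then gives $r_0\le(1+o(1))c/\mathbb E[KB]$. By (1), each expanded job has excess slowdown at least $s/(r_0+1)$. This proves the lower bound, and $d=\infty$ attains it by (1) and (2).

The statement about prices follows because each $\sigma_{\mathcal P}$ is nonincreasing. ∎

**Redundant-small vs. size-blind scheduling:** For the workload of [1], with Zipf task counts and Pareto sizes of index $\beta>1$, Theorem 3 gives

$$\lim_{c\to\infty}\Pi_{\rm sm}(c)=\frac{k_{\max}\sum_{k\le k_{\max}}k^{-1}}{\big(\sum_{k\le k_{\max}}k^{-1/2}\big)^2}\cdot\frac{(\beta-1/2)^2}{\beta(\beta-1)}.$$

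This is unbounded as $k_{\max}\to\infty$ or $\beta\downarrow1$, while $\Pi_{\rm bl}\le2$. For the values $k_{\max}=10$ and $\beta=3$ simulated in [1], it is about $1.21$. For the same values, a constant profile shows that the light-load size-blind price is at most $25/24$.

**Corollary 1.** *Fix $\alpha>1$, a law of $K$, and a load $\rho\in(0,1)$. Over bounded size distributions at this load,*

$$2-\rho\le\sup\Pi_{\rm bl}\le2,\qquad\sup\Pi_{\rm sm}=\infty.$$

*In particular, the supremum of $\Pi_{\rm bl}$ over workloads and loads is exactly two.*

*Proof.* The upper bound is Theorem 2. For the lower bounds, let $\Pr\{B>t\}=t^{-1/2}$ on $[1,\Delta)$, with the remaining mass at $\Delta$. Then $\mathbb E\sqrt B=1+\frac12\ln\Delta$ and $\mathbb E[B]=2\sqrt\Delta-1$. For every profile, the Cauchy–Schwarz inequality gives

$$\mathbb E\Big[\frac1{\nu(B)}\Big]\,\mathbb E\int_0^B\nu\ \ge\ \int_1^\Delta\frac{dt}{2t^{3/2}\nu(t)}\int_1^\Delta\frac{\nu(t)}{t^{1/2}}\,dt\ \ge\ \frac{\ln^2\Delta}2.$$

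Thus $A_{\rm bl}/A_{\rm aw}\to2$ and $A_{\rm sm}/A_{\rm aw}\to\infty$ as $\Delta\to\infty$.

To reach load $\rho$, we add rare giant jobs. Let $\mathcal P$ be bl or sm, and fix $\varphi$ with

$$1\le\varphi<\rho+(1-\rho)A_{\mathcal P}/A_{\rm aw}.$$

By scaling, $c_0=\gamma\mathbb E[B]$, where $\gamma$ depends only on $\alpha$ and the law of $K$. Take $c$ large. With probability $\epsilon$, replace a job's size by a value $G$ chosen so that $\gamma((1-\epsilon)\mathbb E[B]+\epsilon G)=\rho c$.

A size-aware policy can serve the giants at nearly minimum cost and keep a budget of $(1-\rho)c$ for the other jobs. Removing idle periods makes a giant's latency at most its cost, so the giants add $O(\epsilon)$ to the average slowdown. This average is therefore at most $\sigma_{\rm aw}((1-\rho)c)+O(\epsilon)$, where $\sigma$ refers to the original workload.

A policy in $\mathcal P$ also pays at least the minimum cost for the giants. With budget $\varphi c$, its average slowdown is at least

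$$(1-\epsilon)\,\sigma_{\mathcal P}\Big(\frac{(\varphi-\rho)c}{1-\epsilon}+\gamma\mathbb E[B]\Big).$$

By Theorem 3, this is strictly larger when $c$ is large and $\epsilon$ is then small enough. So the price is at least $\varphi$. Letting $\Delta\to\infty$ finishes the proof. ∎

## VI. Scheduling with Predicted Job Sizes

Schedulers often have a rough estimate of job size [16]. Suppose each job carries a prediction $Y$ with $Y\le B\le\Delta Y$, where $(B,Y)$ is independent of $K$. The policy sees $Y$ but not $B$.

Let $\Delta_0=(3+\sqrt5)/2$. For $1\le\Delta\le\Delta_0$, define

$$\varphi(\Delta)=\frac{(1+\sqrt\Delta)^2}{4\sqrt\Delta},$$

which is the constant in Kantorovich's inequality. For $\Delta>\Delta_0$, let $\varphi=\varphi(\Delta)\in(\frac{2+\sqrt5}4,2)$ solve

$$\ln\Delta=2\ln\frac{4\varphi+1}{4\varphi-1}+\int_{v_1}^{v_0}\frac{2v\,dv}{v^2-2v+2/\varphi},\tag{15}$$

where $v_0=1+\sqrt{1-1/\varphi}$ and $v_1=4/(4\varphi-1)$. The right side of (15) is continuous and runs from $\ln\Delta_0$ to infinity, so a solution exists. The next theorem holds for any solution, which shows that it is unique.

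**Theorem 4.** *With such predictions, the price has limit superior at most $\varphi(\Delta)$ as $c\to\infty$. For some size distribution on $[1,\Delta]$ with $Y=1$, its limit equals $\varphi(\Delta)$.*

*Proof.* We construct a nonincreasing profile $\nu$ with

$$\frac1{\nu(b)}+\frac1\varphi\int_0^b\nu(t)\,dt\le2\sqrt b\qquad(1\le b\le\Delta).\tag{16}$$

We also construct a size $B$, with tail $\bar F(t)=\Pr\{B>t\}$, that has two properties:

* (a) $B$ is supported where (16) is an equality.
* (b) $\nu(t)^2\bar F(t)/\varphi$ is a probability density, obtained from the law of $B$ by moving mass to the left within intervals on which $\nu$ is constant.

*These objects prove the theorem.* Given $Y$, use the profile $\nu_Y(t)=\nu(t/Y)/\sqrt Y$ in the upper bound of Theorem 3. The estimates there are uniform in the profile. This profile satisfies the inequality in (16) for $Y\le b\le\Delta Y$. Taking expectations and using the arithmetic–geometric mean inequality, for any workload,

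$$\mathbb E\Big[\frac1{\nu_Y(B)}\Big]\,\mathbb E\int_0^B\nu_Y\le\varphi\,(\mathbb E\sqrt B)^2.$$

This is the upper bound.

For the constructed $B$, let $\mu$ be any profile. Since $1/\mu$ is nondecreasing, (b) gives

$$\mathbb E\Big[\frac1{\mu(B)}+\frac1\varphi\int_0^B\mu\Big]\ge\frac1\varphi\int_0^\Delta\Big(\frac{\nu^2}\mu+\mu\Big)\bar F\,dt\ge\frac2\varphi\int_0^\Delta\nu\bar F\,dt.$$

Both steps are equalities when $\mu=\nu$, so by (a) the last quantity is $2\mathbb E\sqrt B$. Optimizing over constant multiples of $\mu$ gives $\Psi(B)\ge\varphi(\mathbb E\sqrt B)^2$. Theorem 3 then gives the lower bound.

*Construction for $\Delta\le\Delta_0$.* Take the constant $\nu=(1+\sqrt\Delta)/(2\sqrt\Delta)$. Then (16) reads $(\sqrt b-1)(\sqrt b-\sqrt\Delta)\le0$. Let $B=1$ with probability $\sqrt\Delta/(1+\sqrt\Delta)$, and $B=\Delta$ otherwise, so that (a) holds.

We have $\nu^2/\varphi=1/\sqrt\Delta=1/\mathbb E[B]$, so the function in (b) is a density. Its mass on $(0,1]$ is $1/\sqrt\Delta$. This is at least $\sqrt\Delta/(1+\sqrt\Delta)$ exactly when $\Delta\le\Delta_0$, which proves (b).

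*Construction for $\Delta>\Delta_0$.* Let $v(b)$ solve

$$b\,v'=-\frac{v^2-2v+2/\varphi}{2v},\qquad v(1)=v_0.$$

Since $\varphi<2$, it decreases and reaches $v_1$ at some point $b_1$. Equation (15) says that

$$\Delta=b_1\Big(\frac{4\varphi+1}{4\varphi-1}\Big)^2=b_1(1+\varphi v_1^2).$$

Set $\nu(b)=1/(v(b)\sqrt b)$ on $[1,b_1]$, and extend it by constants on both sides. It is nonincreasing, because the derivative of $\ln(v\sqrt b)$ with respect to $\ln b$ is $(v-1/\varphi)/v^2$, and $v\ge v_1>1/\varphi$.

On $[1,b_1]$ we have $\int_0^b\nu=\varphi\sqrt b\,(2-v(b))$. Indeed, this holds at $b=1$ because $v_0(2-v_0)=1/\varphi$, and the derivatives of the two sides agree. Thus (16) is an equality on $[1,b_1]$.

From $b_1$ to $\Delta$, both sides of (16) increase by $v_1\sqrt{b_1}$. The left side is affine there and the right side is concave. So (16) holds on $[b_1,\Delta]$, with equality at $\Delta$.

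Give $B$ an atom of mass $\nu(1)^2/\varphi<1$ at one, hazard rate $\nu^2/\varphi$ on $(1,b_1)$, and its remaining mass at $\Delta$. Then (a) holds. Since $(\Delta-b_1)\nu(b_1)^2/\varphi=1$, the density in (b) is obtained by spreading the two atoms uniformly over $(0,1)$ and $(b_1,\Delta)$. This proves (b). ∎

Some rounded values are:

| Prediction ratio $\Delta$ | 2 | 3.6 | 11.6 | 169 | $\to\infty$ |
|---|---|---|---|---|---|
| Worst-case light-load price | 1.03 | 1.10 | 1.25 | 1.50 | $\to2$ |

As $\varphi\uparrow2$, the integral in (15) is $2\pi/\sqrt{2/\varphi-1}+O(1)$. Hence $2-\varphi(\Delta)\sim8\pi^2/\ln^2\Delta$.

## VII. Queueing in a Large Cluster

Redundant-young launches all tasks of a job together and afterwards only releases slots. It therefore fits the first-in first-out (FIFO) scheduler of [1], which dispatches the job at the head of the queue as soon as its tasks fit. The policy's clock starts at dispatch. We now show that queueing does not affect its guarantee in a large cluster.

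**Lemma 1.** *Suppose a policy launches at most $M$ tasks per job, all at dispatch, and never pauses a task or cancels an original task before the job ends. Suppose $\mathbb E[Q]<c$. Run it in an initially empty FIFO cluster with $n$ slots and $\lambda=n/c$. Then a job's expected waiting time tends to zero as $n\to\infty$, uniformly in its arrival time.*

*Proof.* The execution time $D$ of a job is at most $BS_{K:K}$. After decreasing $r$, we may assume $1<r<2$ and $\mathbb E[D^r]<\infty$. Choose $\eta<1/8$, the reciprocal of an integer, with $\mathbb E[Q]\le(1-8\eta)c$. Take $n\ge M/\eta$.

Let the tagged job arrive at time zero and wait $W$. Let job $j$ arrive at time $-a_j\le0$, wait $W_j$, and execute for $D_j$. Put $W^*(t)=\max_{a_j\le t}W_j$, including the tagged job. Call $t\in\{1,2,4,\dots\}$ *critical* if it is the largest such value with $W^*(t)>\eta t$. Only finitely many values satisfy this inequality.

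*Large critical values are unlikely.* Fix $t$, and call job $j$ *long* if $D_j>\eta^2\max\{t,a_j\}$ and *short* otherwise. Divide $[-2t,0]$ into cells of length $\eta^2t$. We claim that $t$ is not critical if the jobs before the tagged one satisfy both of the following:

* (i) At most $\eta n/M$ of them are long.
* (ii) The short jobs arriving in each cell have total cost at most $(1-7\eta)n\eta^2t$.

Suppose instead that $t$ is critical. Then $W_i\le2\eta a_i$ whenever $a_i>t$, so short jobs with $a_i>4t$ finish before time $-2t$. At any later time, the short jobs in service thus have at most $4\eta^2tn$ work left. While the queue is nonempty, short jobs occupy at least $(1-2\eta)n$ slots, by (i).

Take a job $j$ with $a_j\le t$ and $W_j>\eta t$. Let $-\tau$ be the start of the period of nonempty queue that contains its arrival. If $\tau\le2t$, count the work done on short jobs during $[-\tau,-a_j+\eta t]$. With $L=\tau-a_j$, condition (ii) gives

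$$(1-2\eta)(L+\eta t)\le4\eta^2t+(1-7\eta)(L+2\eta^2t).$$

If $\tau>2t$, all jobs that arrived before $-2t$ have started by $-2t+4\eta t$. Count the work from that time instead. With $L=2t-a_j\ge t$, we get

$$(1-2\eta)(L-3\eta t)\le4\eta^2t+(1-7\eta)(L+2\eta^2t).$$

Both inequalities are false for $\eta<1/8$, which proves the claim.

The number of long jobs is Poisson with mean $O(nt^{1-r})$. The cost in (ii) is compound Poisson, with mean at most $(1-8\eta)n\eta^2t$, jumps at most $2M\eta^2t$, and variance $O(nt^{3-r})$. By (3), there are a constant $H$ and a power of two $t_0$, with $Ht_0^{1-r}\le\frac12$, such that

$$\Pr\{t\text{ is critical}\}\le H\,(Ht^{1-r})^{\eta n/(2M)}\qquad(t\ge t_0).$$

If $W>\eta t_0$, then some $t\ge t_0$ is critical and $W\le2\eta t$. Summing over $t$ shows that $\mathbb E[W;\,W>\eta t_0]\to0$. It also shows that, with probability tending to one, no $t\ge t_0$ is critical.

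*Waiting at all is unlikely.* Suppose that no $t\ge t_0$ is critical and $W>0$. Let $j$ be the earliest job with $W_j>2\eta a_j$. It exists because the tagged job qualifies, and it has $a_j\le t_0$.

Let $u_i(t)\le M$ be the number of slots that job $i$ holds $t$ time units after dispatch. This function is nonincreasing. Each job $i$ before $j$ starts by time $-(1-2\eta)a_i$, while $j$ is still blocked at time $-(1-2\eta)a_j$. Hence

$$\sum_{i:\,a_i>a_j}u_i\big((1-2\eta)(a_i-a_j)\big)>n-M.$$

For a given $a_j$, this sum is compound Poisson with jumps at most $M$ and mean at most $\lambda\mathbb E[Q]/(1-2\eta)\le(1-6\eta)n$. By (3), the event has exponentially small probability in $n$. The expected number of jobs with $a_j\le t_0$ is $O(n)$, so $\Pr\{W>0\}\to0$. Together with the first part, this gives $\mathbb E[W]\to0$. ∎

**Theorem 5.** *Fix a workload as in Sec. II. Suppose some size-aware scheduler, on a cluster with $NC/\lambda=c$, has steady-state average slowdown $\sigma$. For every $\delta>0$ there is $\theta$ such that Redundant-young has average slowdown at most $\sigma+\delta$ in every sufficiently large, initially empty FIFO cluster with $NC/\lambda=2c$.*

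*Proof.* As in the proof of Theorem 2, choose $\theta\le\theta_0$ with $2c-\delta/\theta_0\le\mathbb E[Q]<2c$. By (11), the average slowdown without waiting is at most $\sigma+\delta/2$. Waiting adds at most $\mathbb E[W]/b_{\min}$, which tends to zero by Lemma 1. ∎

## VIII. On the Shortcomings of the Model and the Bounds

**Runtime model:** We keep the assumptions of [1] that straggling factors are independent and unaffected by load, and that launching and cancelling are free. Redundant-young relies on the last assumption, since it may cancel many tasks early. Our policies see only completions. Schedulers that receive progress reports are outside the lower bounds.

**Dependence on load:** The constant two is exact over all workloads and loads together. At a fixed load, we locate the worst case only between $2-\rho$ and $2$. The lower-bound examples have average slowdown close to one, so they separate policies by the capacity they need and not by a large ratio of slowdowns. Theorems 3 and 4 concern light load only.

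**Cluster size:** Redundant-young launches at least $2k$ tasks per job. The doubled budget always covers this, but the original budget may not. Theorem 5 is asymptotic. In a small cluster, sizes can also help to order the queue, and we do not bound that benefit.

## IX. Conclusion

We studied how much a Master-Worker scheduler gains from job sizes when it allocates coded redundancy against Pareto stragglers. In a large cluster, the gain in average slowdown is never worth more than doubling the capacity, and no smaller factor is enough for all workloads. A policy that starts with many parity tasks and cancels them as the job ages attains this guarantee. In light load, estimates within a ratio of two reduce the worst-case loss to about three percent. A fixed expansion rate with a demand threshold, in contrast, can need arbitrarily more capacity even when sizes are known exactly.

## References

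[1] M. F. Aktaş and E. Soljanin, "Optimizing redundancy levels in master-worker compute clusters for straggler mitigation," arXiv:1906.05345, 2019.

[2] J. Dean and L. A. Barroso, "The tail at scale," *Communications of the ACM*, 2013.

[3] G. Ananthanarayanan, A. Ghodsi, S. Shenker, and I. Stoica, "Effective straggler mitigation: Attack of the clones," *NSDI*, 2013.

[4] K. Gardner, M. Harchol-Balter, and A. Scheller-Wolf, "A better model for job redundancy: Decoupling server slowdown and job size," *MASCOTS*, 2016.

[5] D. Wang, G. Joshi, and G. Wornell, "Efficient straggler replication in large-scale parallel computing," arXiv:1503.03128, 2015.

[6] M. F. Aktaş and E. Soljanin, "Straggler mitigation at scale," arXiv:1906.10664, 2019.

[7] M. Zubeldia, "Delay-optimal policies in partial fork-join systems with redundancy and random slowdowns," arXiv:1910.09602, 2019.

[8] J. Anselmi and N. Walton, "Stability and optimization of speculative queueing networks," arXiv:2104.10426, 2021.

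[9] Y. Raaijmakers and S. Borst, "Achievable stability in redundancy systems," arXiv:2008.03478, 2020.

[10] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Information Processing Letters*, 1993.

[11] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *Journal of the ACM*, 2000.

[12] J. Edmonds, "Scheduling in the dark," *Theoretical Computer Science*, 2000.

[13] M. Nuyens and A. Wierman, "The foreground-background queue: A survey," *Performance Evaluation*, 2008.

[14] L. Kleinrock, *Communication Nets: Stochastic Message Flow and Delay*. McGraw-Hill, 1964.

[15] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, 1981.

[16] M. Mitzenmacher, "Scheduling with predictions and the price of misprediction," *ITCS*, 2020.
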